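\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lev}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{asump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A short convergence proof for the bundle method with linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Eberhard and Luo proposed a trust region bundle method that minimizes a locally Lipschitz, prox-regular function by solving only linear programs. We give a short proof that, when the convexification succeeds, its cluster points are stationary. The proof uses one fixed test point and one Lyapunov function. It needs no multipliers, aggregate subgradients or continuity properties of the proximal mapping. Their theorem on convex extension from a level set follows in a few lines as well. Read literally, two of the original statements omit a necessary hypothesis. We supply the hypotheses and show by counterexamples that neither can be dropped.
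\end{abstract}

\section{Introduction}
Bundle methods stabilize the cutting-plane method \cite{Kelley}, usually by a quadratic penalty. A box-shaped trust region can serve the same purpose and keeps the subproblem linear. For convex functions this approach is developed in \cite{LW}, \cite[Section 7.5]{Rus} and \cite{Liu}. Liu, Eberhard and Luo \cite{LEL} combined it with the on-the-fly convexification of Hare and Sagastiz\'abal \cite{HS}. Their algorithm, LPBNC, addresses the problem
\[
\operatorname*{minimize}_{x\in\R^n}\ f(x),
\]
where $f$ is locally Lipschitz and prox-regular on a bounded level set. Their main result is the convergence of LPBNC to stationary points \cite[Theorems 3--5]{LEL}. It is reached through nine lemmas and an appendix on exposed points of epigraphs.

The proof given here rests on two observations. First, if $\hat x$ is not stationary, a single test point shows that near $\hat x$ the model reduction is at least a constant times the radius. Second, $f$ plus a small multiple of the truncated distance to $\hat x$ then decreases along the iterates. So if $\hat x$ is a cluster point, the whole sequence converges to it, the radius stays away from zero, and $f$ tends to $-\infty$. The assertions about proximal points, from which \cite{LEL} deduces stationarity, now come last and take two lines.

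The ingredients have precedents. The test point estimate is a local form of \cite[Lemma 2]{LW} and \cite[Lemma 3]{LEL}, where the test point moves with the iterate. The lower bound on the radius follows \cite[Lemma 3]{LW}, and the compactness argument for null steps is Kelley's. The Lyapunov function condenses a classical argument for smooth trust region methods; see \cite[Theorem 6.4.6]{CGT}. The closest nonconvex analysis is that of Apkarian, Noll and Ravanbod \cite{ANR}, for a related algorithm. It works with aggregate subgradients and distinguishes several kinds of subsequences according to the behaviour of the radius. Shorter proofs are known for methods that reset the radius after each success \cite{CDM} or prescribe the radii in advance \cite{GU}. LPBNC does neither.

Theorems \ref{th:H}--\ref{th:serious} below correspond to Theorems 2--5 of \cite{LEL}. The algorithm, its parameter ranges and the function class are unchanged. Three points about the statements should be made at once.
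\begin{enumerate}
\item Theorem 4 of \cite{LEL} is false if backtracking goes on forever. We assume that it does not, as the proof of \cite[Lemma 7]{LEL} does tacitly.
\item Theorem 5 of \cite{LEL} asks for successful convexification along subsequences converging to $\hat x$. We impose this on all such subsequences. If it is imposed on only one, the theorem is false.
\item The convexification thresholds of \cite{LEL} are asserted to exist but are not specified. We prove stationarity for all thresholds that make the cutting planes valid, including the smallest. We prove the accompanying assertions (i) on proximal points for the thresholds of Theorem \ref{th:H}, and do not claim them for smaller ones.
\end{enumerate}

Section 2 treats the objective function, Section 3 recalls the method, and Section 4 proves convergence. Section 5 and the Appendix contain the counterexamples for items 1 and 2; the convergence proof does not use them.

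We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. A property holds at \emph{late} iterations if it has only finitely many exceptions.

\section{Properties of the objective function}
Let $\partial f$ be the basic (limiting) subdifferential. For locally Lipschitz $f$ it is nonempty-valued and locally bounded, and its graph is closed \cite[Chapters 8 and 9]{RW}. For $a\ge0$ and $s\in\partial f(y)$ put
\[
g(w;x,a)=f(w)+\tfrac a2\|w-x\|^2,\qquad
q^a_{y,s}(w)=f(y)+\la s,w-y\ra-\tfrac a2\|w-y\|^2,
\]
and let $P_a(x)=\arg\min g(\cdot;x,a)$. If $x\in P_a(x)$, then $0\in\partial f(x)$.

\begin{definition}[prox-regularity, {\cite[Definition 13.27]{RW}}]
A continuous function $f$ is \emph{prox-regular} at $\bar y$ if for each $\bar s\in\partial f(\bar y)$ there is $a\ge0$ such that $q^a_{y,s}(w)\le f(w)$ for all $(y,s,w)$ near $(\bar y,\bar s,\bar y)$ with $s\in\partial f(y)$.
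\end{definition}

The following assumption is in force throughout.

\begin{asump}\label{as:f}
The function $f:\R^n\to\R$ is locally Lipschitz and bounded below. The set $\Lev=\{x: f(x)\le f(x_0)\}$ is bounded, and $f$ is prox-regular at each of its points.
\end{asump}

A standard compactness argument makes prox-regularity uniform; compare \cite[Chapter 13]{RW} and \cite{HS}.

\begin{lemma}\label{lem:R}
There is $R\ge0$ such that $q^R_{y,s}\le f$ on $\R^n$ for all $y\in\Lev$ and $s\in\partial f(y)$.
\end{lemma}
\begin{proof}
Otherwise, for every $j$ there are $y_j\in\Lev$, $s_j\in\partial f(y_j)$ and $w_j$ with
\[
\tfrac j2\|w_j-y_j\|^2<f(y_j)-f(w_j)+\la s_j,w_j-y_j\ra .
\]
The right side is at most $C(1+\|w_j-y_j\|)$, so $w_j-y_j\to0$. A subsequence of $(y_j,s_j,w_j)$ therefore converges to some $(\bar y,\bar s,\bar y)$ with $\bar y\in\Lev$ and $\bar s\in\partial f(\bar y)$. This contradicts prox-regularity at $\bar y$.
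\end{proof}

Fix any number $a^{th}>R$.

\begin{theorem}\label{th:H}
For every $a\ge a^{th}$ and every $x$ there is a convex function $H:\R^n\to\R$ with $H\le g(\cdot;x,a)$ on $\R^n$ and $H=g(\cdot;x,a)$ on $\Lev$.
\end{theorem}
\begin{proof}
For $y\in\Lev$ and $s\in\partial f(y)$, the function $q^a_{y,s}+\frac a2\|\cdot-x\|^2$ is affine. It agrees with $g(\cdot;x,a)$ at $y$ and lies below it by Lemma \ref{lem:R}. Let $H$ be the supremum of these functions.
\end{proof}

\begin{lemma}\label{lem:prox}
If $\hat x\in\Lev$, $0\in\partial f(\hat x)$, $a\ge a^{th}$ and $p\in P_a(x)$, then $\|p-\hat x\|\le\frac{2a^{th}}{a^{th}-R}\|x-\hat x\|$.
\end{lemma}
\begin{proof}
Lemma \ref{lem:R} gives $f(p)\ge f(\hat x)-\frac R2\|p-\hat x\|^2$. Inserting this in $g(p;x,a)\le g(\hat x;x,a)$ yields $\frac{a-R}2\|p-\hat x\|^2\le a\la p-\hat x,x-\hat x\ra$.
\end{proof}

\section{LP-bundle method}
\subsection{The Model}
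We count all iterations, major and minor, by one index $t$. Iteration $t$ has a centre $x_t$, a radius $\Delta_t$, a parameter $a_t\ge0$ and a finite bundle $\Omega_t\ni x_t$. Each $y\in\Omega_t$ carries a subgradient $s_y$, and we abbreviate $q^a_{y,s_y}$ to $q^a_y$. The cuts and the model of $g_t=g(\cdot;x_t,a_t)$ are
\[
h_t(w;y)=q_y^{a_t}(w)+\tfrac{a_t}2\|w-x_t\|^2,\qquad m_t(w)=\max_{y\in\Omega_t}h_t(w;y).
\]
The cut $h_t(\cdot;y)$ is affine, with slope $s_y+a_t(y-x_t)$. For $y\ne y'$ define
\[
\kappa(y,y')=2\,\frac{f(y)+\la s_y,y'-y\ra-f(y')}{\|y'-y\|^2},
\]
and let $a_t^{\min}$ be the largest of $0$ and the numbers $\kappa(y,y')$ with $y,y'\in\Omega_t$. The algorithm keeps $a_t\ge a_t^{\min}$. Hence
\begin{equation}\label{eq:centre}
h_t(x_t;y)=f(x_t)-\tfrac12\bigl(a_t-\kappa(y,x_t)\bigr)\|y-x_t\|^2\le f(x_t)\qquad(y\in\Omega_t,\ y\ne x_t),
\end{equation}
and $m_t(x_t)=f(x_t)$.

\subsection{The LPBNC Algorithm}
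The parameters are $0<\eta_1<\eta_3<1$, $\alpha_1,\alpha_3,\beta\in(0,1)$, $\alpha_2>1$, $\sigma\ge1$, $\gamma\in[2,10]$ and $0<\Delta_0<\Delta_{\max}$. The stopping tolerance is zero. Start with $\Omega_0=\{x_0\}$, $a_0=0$ and $U=f(x_0)$, and repeat the following.
\begin{enumerate}
\item Let $y_t$ minimize $m_t(w)$ subject to $\|w-x_t\|_\infty\le\Delta_t$, and put $\delta_t=f(x_t)-m_t(y_t)$. Stop if $\delta_t=0$. Otherwise put $\rho_t=(f(x_t)-f(y_t))/\delta_t$.
\item If $\rho_t\ge\eta_1$, make a \emph{serious} step. Move the centre to $y_t$ and add $y_t$ to the bundle. Delete the bundle points with $f>U$, then replace $U$ by $\alpha_3f(y_t)+(1-\alpha_3)U$. If $\rho_t>\eta_3$ and $\|y_t-x_t\|_\infty>0.9\Delta_t$, enlarge the radius to $\min\{\alpha_2\Delta_t,\Delta_{\max}\}$.
\item If $\rho_t<\eta_1$, make a \emph{null} step, keeping the centre. If $\rho_t<-1/\min\{1,\Delta_t\}$, \emph{shrink} the radius to $\alpha_1\Delta_t$. If a serious step has already occurred and $f(y_t)>U$, \emph{backtrack}: add to the bundle the first point $x_t+\beta^j(y_t-x_t)$, $j\ge1$, with $f\le U$. Otherwise add $y_t$.
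\item If $a_t<a_{t+1}^{\min}$, put $a_{t+1}=\max\{a_{t+1}^{\min},\gamma a_t\}$. If $a_t\ge\sigma a_{t+1}^{\min}>0$, put $a_{t+1}=(a_t+a_{t+1}^{\min})/2$. Otherwise put $a_{t+1}=a_t$.
\end{enumerate}
After the first serious step we have $f(x_t)<U\le f(x_0)$, so each backtracking search ends and $\Omega_t\subseteq\Lev$. While the bundle lies in $\Lev$, Lemma \ref{lem:R} gives $a_t^{\min}\le R$, so an increase never takes $a_t$ above $\gamma R$.

\begin{definition}
Iteration $t$ is \emph{convexified} if $\Omega_t\subseteq\Lev$ and $m_t\le g_t$. The second condition says that $q_y^{a_t}\le f$ for all $y\in\Omega_t$.
\end{definition}

The hypotheses of \cite{LEL} require $a_t$ to reach a threshold that depends on the bundle and is defined for bundles in $\Lev$. The role of that threshold is to guarantee $m_t\le g_t$. By Lemma \ref{lem:R}, $a^{th}$ does so for all such bundles at once.

\section{Convergence analysis}
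\begin{theorem}\label{th:stop}
If the algorithm stops at a convexified iteration $t$, then $x_t\in P_{a_t}(x_t)$ and $0\in\partial f(x_t)$.
\end{theorem}
\begin{proof}
The centre is a local, hence global, minimizer of the convex function $m_t$. Thus $g_t\ge m_t\ge f(x_t)=g_t(x_t)$.
\end{proof}

Now consider an infinite run whose late bundles lie in $\Lev$, so that $\bar a=\sup_ta_t$ is finite. Let $L$ be a Lipschitz constant of $f$, with respect to $\|\cdot\|_\infty$, on the points within $\Delta_{\max}$ of $\Lev$. At a shrinking iteration,
\[
\delta_t<\Delta_t\bigl(f(y_t)-f(x_t)\bigr)\le L\Delta_t^2 .
\]
If also $\delta_t\ge c\Delta_t$, the new radius exceeds $\alpha_1c/L$. No other iteration reduces the radius. Therefore, for any $c>0$,
\begin{equation}\label{eq:radius}
\delta_t\ge c\Delta_t\ \text{ at late shrinking iterations}\quad\Longrightarrow\quad\inf_t\Delta_t>0 .
\end{equation}

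\begin{lemma}\label{lem:test}
Suppose $0\notin\partial f(\hat x)$. There are $c>0$ and a box $B=\{x:\|x-\hat x\|_\infty\le r\}$, $r>0$, with the following property. Whenever $x_t\in B$, the trust region contains a point $w_t$ such that
\begin{equation}\label{eq:cut}
h_t(w_t;y)\le f(x_t)-c\Delta_t
\end{equation}
for every $y\in\Omega_t$ satisfying $h_t(\cdot;y)\le g_t$ or $y\in B\cap\Lev$. In particular, $\delta_t\ge c\Delta_t$ if $x_t\in B$ and iteration $t$ is convexified.
\end{lemma}
\begin{proof}
Since $\hat x\notin P_{\bar a+R}(\hat x)$, some $z$ satisfies $g(z;\hat x,\bar a+R)<f(\hat x)$. By continuity there are $\epsilon>0$ and $B$ with
\[
f(z)+\tfrac{\bar a}2\|z-x\|^2+\tfrac R2\|z-y\|^2\le f(x)-\epsilon\qquad(x,y\in B).
\]
Both kinds of cut thus satisfy $h_t(z;y)\le f(x_t)-\epsilon$, the second by Lemma \ref{lem:R}. Put $T=\max\{\Delta_{\max},\|z-\hat x\|_\infty+r\}$ and $w_t=x_t+(\Delta_t/T)(z-x_t)$. The cuts are affine and at most $f(x_t)$ at $x_t$, so \eqref{eq:cut} holds with $c=\epsilon/T$.
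\end{proof}

\begin{theorem}\label{th:null}
Suppose that all late iterations are null steps without backtracking, with centre $\hat x$, and that infinitely many of them are convexified. Then\\
(i) $P_{a_t}(\hat x)=\{\hat x\}$ whenever $a_t\ge a^{th}$;\\
(ii) $0\in\partial f(\hat x)$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:prox} it suffices to prove (ii). Suppose it fails, and consider only late iterations. The bundles increase, so they all lie in $\Lev$. Hence the cuts have bounded slopes and Lemma \ref{lem:test} applies. For $j<t$ we have $y_j\in\Omega_t$ and $h_t(y_j;y_j)\ge f(y_j)$. At a convexified iteration $t$, the inequality $\rho_t<\eta_1$ therefore gives
\[
(1-\eta_1)c\Delta_t\le(1-\eta_1)\delta_t<f(y_t)-m_t(y_t)\le f(y_t)-h_t(y_t;y_j)\le C\|y_t-y_j\| .
\]
These trial points have a convergent subsequence, and the radii do not increase. So $\Delta_t\to0$.

We contradict \eqref{eq:radius} by showing that $\delta_t\ge c\Delta_t$ for all late $t$. The numbers $a_t^{\min}$ increase to a limit $b$. If $b$ is attained, then $a_t$ is eventually nonincreasing. A late iteration is then convexified whenever a later one is, so all are, and Lemma \ref{lem:test} gives the claim.

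If $b$ is not attained, then $\kappa(y,\hat x)<b\le\liminf a_t$ for each bundle point $y\ne\hat x$. By \eqref{eq:centre} and $\Delta_t\to0$, each such $y$ satisfies \eqref{eq:cut} for late $t$. Since $y_t\to\hat x$, only finitely many bundle points lie outside $B$, and Lemma \ref{lem:test} covers those inside.
\end{proof}

For infinitely many serious steps we use Assumption 2 of \cite{LEL}, in the following form.

\begin{asump}\label{as:shrink}
All but finitely many shrinking iterations are convexified.
\end{asump}

\begin{theorem}\label{th:serious}
Let Assumptions \ref{as:f} and \ref{as:shrink} hold, let there be infinitely many serious steps, and let $\hat x$ be a cluster point of the centres. Suppose that every sequence $\K$ of serious iterations with $x_t\overset{\K}{\to}\hat x$ has only finitely many terms that are not convexified. Then\\
(i) along every such $\K$ on which eventually $a_t\ge a^{th}$, we have $\|x_t-p_t\|_\infty\to0$ for every choice of $p_t\in P_{a_t}(x_t)$;\\
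(ii) $0\in\partial f(\hat x)$.
\end{theorem}
\begin{proof}
Again (i) follows from (ii) by Lemma \ref{lem:prox}. Suppose (ii) fails, and take $c$, $r$ and $B$ from Lemma \ref{lem:test}. After reducing $r$, all late serious iterations with $x_t\in B$ are convexified; otherwise a sequence of exceptions would converge to $\hat x$. Define
\[
V(x)=f(x)+\eta_1c\,\min\{r,\|x-\hat x\|_\infty\}.
\]
A late serious step from $x_t\in B$ lowers $f$ by at least $\eta_1c\Delta_t$ and raises the second term by at most that amount. A serious step from $x_t\notin B$ lowers $f$ and cannot raise the second term. So $V(x_t)$ is eventually nonincreasing, as is $f(x_t)$. Both sequences have the cluster value $V(\hat x)=f(\hat x)$, so both converge to it. Hence $x_t\to\hat x$.

Now Assumption \ref{as:shrink}, Lemma \ref{lem:test} and \eqref{eq:radius} give $\inf_t\Delta_t>0$. Every late serious step lowers $f$ by at least $\eta_1c\inf_t\Delta_t$, which is impossible since $f$ is bounded below.
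\end{proof}

\begin{remark}
In the notation of \cite[Theorem 5]{LEL}, the associated indices are $i_k=l_k$. The hypothesis above holds if $E(\K)$ is finite for each $\K$ along which $x^k\to\hat x$. For convex $f$ we have $a_t=0$ throughout, and every iteration after the first serious step is convexified.
\end{remark}

\section{Counterexamples}
\subsection{A Convex Example}
Theorem \ref{th:null} fails if backtracking may continue forever. Take $f(x)=\max\{-x,9x-8\}$ on $\R$, with $x_0=-\frac12$, $\Delta_0=\frac12$, $\alpha_2=\Delta_{\max}=2$ and $\beta=0.7$. The first step is serious and gives $x_1=0$, $\Delta_1=1$, $U<\frac12$ and $m_1(w)=-w$. Next $y_1=1$ and $\rho_1=-1$, so the radius is kept. Since $f(1)>U$, the algorithm backtracks to $0.7$, whose cut is again $-w$. This iteration repeats forever. It is convexified, yet $f'(0)=-1$.

\subsection{A Nonconvex Example}
In Theorem \ref{th:serious}, one sequence $\K$ is not enough. The proof in \cite{LEL} asserts that infinitely many shrinking steps occur within the major iterations indexed by $\K$, and this need not be so.

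\begin{proposition}\label{prop:ex}
There are a coercive $f:\R^3\to\R$ with $f+\|\cdot\|^2$ convex and a run of LPBNC with the following properties.\\
(a) Every shrinking iteration but the first has $a_t\ge2$.\\
(b) There is an infinite set $\K$ of serious iterations, each directly preceded by a serious iteration, such that $a_t\ge2$ on $\K$, $x_t\overset{\K}{\to}\hat x$ and $0\notin\partial f(\hat x)$.
\end{proposition}

Here $2$ is a valid threshold for every bundle, so Assumptions \ref{as:f} and \ref{as:shrink} hold. Each major iteration in $\K$ consists of a single linear program, so there is no other choice of $i_k$. The construction is in the Appendix.

\section{Concluding remarks}
Theorem \ref{th:serious} uses very little of the algorithm: convex models with $m_t\le g_t$ and $m_t(x_t)=f(x_t)$, bounded parameters $a_t$, the acceptance test and the shrinking test. Its proof therefore applies to any trust region norm and to any bundle management with these properties. Whether the convexification succeeds remains a hypothesis, as it is in \cite{LEL}.

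\appendix
\section{Appendix}
\subsection{Proof for Proposition \ref{prop:ex}}
As is common for such examples (compare \cite{RZ}), we design the trajectory first and fit $f$ to it. One bundle point $o$ is never deleted. When $a\approx1$ its cut is invalid and blocks descent, so the centres can travel with almost no decrease in $f$. They alternate between a flat place, where the radius shrinks, and a place with nonzero slope. At both places $a$ is briefly raised to at least $2$.

\paragraph{Step 1: constants and the first two iterations.}
Put $u=(1,1,0)$, $v=(1,0,0)$, $e=(0,0,1)$ and $\theta=10^{-3}$. In the horizontal square $[-2\theta,-\theta]^2$ fix a simple polygonal spiral $\Gamma$ that turns through $60^\circ$ at each vertex and converges to a hexagon from outside. A \emph{lap} consists of six legs, the first of which has direction $u$. \emph{Mark} the start and the midpoint of each of these first legs. Fix a Lipschitz function $\phi$ of the horizontal position, with values in $[0,1]$, that vanishes on the first quarter of each such leg and equals $1$ near the limit of their midpoints. Let $\omega_j>0$ be the infimum of the distances from a leg in the first $j+1$ laps to a nonadjacent leg.

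Take $\sigma=1$, $\gamma=10$, $\alpha_3=\frac12$, $\Delta_0=1$, $\Delta_{\max}=2$ and any $\eta_1,\eta_3$. Choose $\alpha_1$ and $\alpha_2-1$ sufficiently small, put $\beta=1/\alpha_2$, and finally choose $\varepsilon\in(0,\alpha_1)$ sufficiently small. Constants in $O(\cdot)$ do not depend on $\varepsilon$, and those in $O(\alpha_1)$ depend only on $\Gamma$.

Let $Q(z)=-\la e,z\ra-\frac12\|z\|^2$. Let $x_1$ be the zero of $Q$ near the origin that projects to the start of $\Gamma$. Prescribe
\begin{gather*}
x_0=x_1-u,\qquad f(x_0)=\tfrac12,\qquad f(x_1)=0,\qquad s_{x_0}=s_{x_1}=-\varepsilon v,\\
o=x_1+u-e,\qquad f(o)=Q(o)\approx-\tfrac12,\qquad s_o=\nabla Q(o).
\end{gather*}
Further points $p$ near $x_1$, with values $f(p)$ and subgradients $s_p$, are prescribed below. Write $\ell_p(z)=f(p)+\la s_p,z-p\ra$ and define
\begin{equation}\label{eq:f}
f(z)=\max\Bigl\{M\bigl(\|z-x_1\|-\sqrt3\bigr)-1,\ \sup_p\bigl[\ell_p(z)-\|z-p\|^2\bigr]\Bigr\},\qquad M=\frac2{\alpha_2-1}.
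\end{equation}
Then $f$ is coercive and $f+\|\cdot\|^2$ is convex. Step 4 shows that $\kappa\le2$ for all pairs of prescribed points, so \eqref{eq:f} has the prescribed values and subgradients.

At iteration $0$ choose the minimizer $y_0=x_1$. The step is serious and gives $\Delta_1=\alpha_2$, $U=\frac14$ and $a_1=\frac12-\varepsilon$. At iteration $1$ choose the minimizer $y_1=x_1+\alpha_2(u-e)$. Since $f(y_1)\ge1$, the radius shrinks and the algorithm backtracks to $o$. Now $a_2^{\min}=\kappa(o,x_1)=1$, so $a_2=10a_1>2$.

Call $x_1$ and all points created after $o$ \emph{path points}. Joining each new one to its centre makes them a tree. For a path point $p$ put $A(p)=\kappa(o,p)$, so that $q_o^{A(p)}(p)=f(p)$. At a centre $x$ with parameter $a$, the cut of $o$ at $x+d$ equals $f(x)-G-\la\nu^a(x),d\ra$, where
\[
G=\tfrac12\bigl(a-A(x)\bigr)\|x-o\|^2,\qquad \nu^a(x)=-\nabla q_o^a(x)=e+x+(a-1)(x-o).
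\]

\paragraph{Step 2: the remaining iterations.}
Each serious step $d$ from a centre $x$ will be either \emph{plain}, with $f(x+d)=\ell_x(x+d)$, or a \emph{dip}, with $f(x+d)=\ell_x(x+d)-\|d\|^2$. We run the algorithm with two provisional simplifications, both justified in Step 4.
\begin{itemize}
\item[(S1)] Only the cuts of $x$ and $o$ enter the model.
\item[(S2)] $a^{\min}$ is $2$ if the bundle contains both ends of a dip. Otherwise it is the largest $A(p)$ over the path points in the bundle.
\end{itemize}
Thus $A(x)\le a\le20$, and $a\ge2$ from each dip through the next serious step. Let $\Delta$ denote the current radius.

Each lap begins with a \emph{flat phase}, which repeats the following pair of iterations finitely often. At the centre prescribe $s_x=-\varepsilon\Delta^2v$. Make the null step $d=\Delta(u+e)$, with $f(x+d)=f(x)+2\varepsilon\Delta^2$ and $s_{x+d}=s_x$. Then make the dip $d=\alpha_1\Delta u$. At $x_1$, Step 1 has already supplied the subgradient and the null step.

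At every other centre prescribe $s_x=\mu\nu$, where $\mu=\varepsilon(\phi(x)+\Delta^2)$, and where $\nu=\nu^a(x)$ if $G\le100\Delta$ and $\nu=\nu^{A(x)}(x)$ otherwise. In both cases $\nu=\nu^{A(x)}(x)+O(\Delta)$. Let $\Pi=\{d:(1+\mu)\la\nu,d\ra=-G\}$.
\begin{itemize}
\item If $G>\Delta/100$, \emph{fall}: take $d=\Delta u-\min\{\lambda,\Delta\}e$, where $\Delta u-\lambda e\in\Pi$.
\item If $G\le\Delta/100$, \emph{slide}: take $d\in\Pi$ whose horizontal part runs along $\Gamma$ and has length in $[\Delta/4,\Delta/2]$. Choose these lengths so as to hit each vertex and each marked point.
\end{itemize}
A slide step ending over a marked point is a dip. All other fall and slide steps are plain.

\paragraph{Step 3: behaviour of this run.}
We argue under the bounds
\begin{equation}\label{eq:small}
\|p\|\le3\theta,\qquad |f(p)|,\ |A(p)-1|,\ 100\Delta\le\theta^2
\end{equation}
for path points, and show that they persist. Outside flat phases they imply that the first two coordinates of $\nu$ lie in $(-2.1\theta,0)$ and that the third is within $\theta$ of $1$. Hence fall steps go downwards, slide steps have slope at most $1/20$, and $\Delta(u-e)$ minimizes $\la\nu,d\ra$ on the box.

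Each chosen $d$ minimizes the model (S1), with the cut of $x$ active. Indeed, if $G\le100\Delta$, the model is
\[
f(x)+\max\{\mu\la\nu,d\ra,\,-G-\la\nu,d\ra\}.
\]
It is least on $\Pi$, or at $\Delta(u-e)$ if $\Pi$ misses the box. If $G>100\Delta$, as is the case in flat phases, the cut of $o$ is inactive because $\|\nu^a(x)\|_1\le60$, and $d$ minimizes the cut of $x$.

After a plain step to $x^+$ we therefore have $f(x^+)\ge q_o^a(x^+)+\frac a2\|d\|^2$, with equality for a slide. So $A(x^+)<a$, and if the new bundle contains no dip, then
\begin{equation}\label{eq:a}
A(x^+)<a^+=\tfrac12(a+a^{\min})\le a .
\end{equation}
Thus $G>0$ always, and $\delta=-\la s_x,d\ra>0$. Serious steps have $\rho\ge1$. Slide steps keep the radius, and the other serious steps multiply it by $\alpha_2$. The null steps of Step 2 have $\rho=-2/\Delta$ and shrink the radius. They do not backtrack, since the preceding dip leaves $U-f(x)\ge\Delta^2/32$.

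\emph{Falls are short.} Let a fall begin at the end $x'$ of a dip, with radius $\Delta'$. All earlier points except $o$ have values at least $f(x')+\Delta'^2/16$. Each serious step at least halves the positive part of $U-f(x')$, so these points are deleted within $2\log_2(1/\Delta')+O(1)$ steps. Also $A$ increases at each fall step, because
\[
q_o^{A(x)}(x+d)-f(x)=-\la\nu,d\ra+O(\Delta^2)\ge\Delta/200-O(\Delta^2)>0>f(x+d)-f(x).
\]
After the deletions, \eqref{eq:a} therefore at least halves $a-A(x)$ at each step. So the fall ends within $3\log_2(1/\Delta')+O(1)$ steps. For $\alpha_2\le2^{1/6}$, its radii and its length are $O(\sqrt{\Delta'})$.

\emph{Slides change $f$ and $A$ little.} During a slide $a<2$, so the bundle contains no dip. After a plain slide step, \eqref{eq:a} gives $G^+\le\frac a2\|d\|^2$. Hence the slide continues to the next marked point. It has $O(1/\Delta)$ steps, each changing $f$ and $A$ by $O(G+\|d\|^2)$, for a total variation of $O(\Delta)$.

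On every edge, $f$ and $A$ change by $O(\|d\|)$. In a flat phase the radii decrease geometrically, with ratio $\alpha_1\alpha_2$. Let cycle $0$ be the first flat phase, from iteration $2$ on. For $j\ge1$ let cycle $j$ run from the end of the $j$th flat phase to the end of the next. Let $D_j$ be the sum of the largest radius, the length of the non-slide edges, and the variations of $f$ and $A$ in cycle $j$. Then $D_0=O(\alpha_1)$. For $j\ge1$, $D_j$ tends to zero with the initial radius of cycle $j$, however long its closing flat phase is. Choose the lengths of the flat phases successively so that $D_j\le\alpha_12^{-j}\omega_j^2$ for $j\ge1$. Then
\begin{equation}\label{eq:D}
\sum_{i\ge j}D_i=O(\alpha_1)\,\omega_j^2\qquad(j\ge0).
\end{equation}
So flat phases stay where $\phi=0$, falls stay on their legs, and \eqref{eq:small} persists. Here the height of $p$ is controlled by the equation $q_o^{A(p)}(p)=f(p)$. The point $o$ is never deleted, because its value is the lowest.

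\paragraph{Step 4: the simplifications change nothing.}
By \eqref{eq:small}, the numbers $\kappa(x_0,p)$, $\kappa(p,x_0)$, $\kappa(p,o)$, $\kappa(x_0,o)$ and $\kappa(o,x_0)$ are close to $\frac12$, $-\frac12$, $\frac13$, $\frac29$ and $\frac23$, and all are below $0.7$. Since $a>0.9$, the cut of $x_0$ is inactive from iteration $2$ on. We claim the following for distinct path points $p,p'$.
\begin{itemize}
\item[(C1)] If $p'=x+d$ is a trial point and $p\ne x$ is in the current bundle, then
\[
\ell_p(p')-\ell_x(p')\le\tfrac a2\bigl(\|p'-p\|^2-\|d\|^2\bigr).
\]
\item[(C2)] $\kappa(p,p')\le2$, and $\kappa(p,p')\le\frac12$ unless the route from $p$ to $p'$ in the tree traverses a dip forwards.
\end{itemize}
By (C1), the cut of $p$ does not exceed that of $x$ at the trial point, which justifies (S1). Deletion goes by value, so a bundle containing $p$ and $p'$ contains every dip traversed forwards between them. A dip has $\kappa=2$, so (C2) justifies (S2).

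\emph{Points over nonadjacent legs.} Let the earlier point belong to cycle $j$, so that $\|p-p'\|\ge\omega_j$. Concavity of $q_o^{A(p)}$ gives
\[
\la\nu^{A(p)}(p),p'-p\ra\le f(p)-f(p')+O(|A(p)-A(p')|).
\]
By \eqref{eq:D} and the definition of $s_p$, it follows that $\ell_p(p')-f(p')\le O(\alpha_1)\|p-p'\|^2$. In (C1) the same upper bound holds for $f(p')-\ell_x(p')$ and for $\|d\|^2$. Both claims follow.

\emph{Routes over at most two consecutive legs.} Let the route have length $\Lambda$, and let $\Sigma$ be the sum of $\|d\|^2$ over the dips it traverses forwards. Along each edge $d$ the subgradient changes by $O(\varepsilon\|d\|)$. The value differs from its linear prediction by $-\|d\|^2$ for a dip and by $O(\varepsilon\|d\|^2)$ otherwise. Summing along the route,
\begin{equation}\label{eq:sum}
\ell_p(p')-f(p')\le\Sigma+O(\varepsilon)\Lambda^2 .
\end{equation}
For a single edge, (C2) is immediate. For two or more edges, with $p$ the earlier point, we show that
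\begin{equation}\label{eq:geo}
\|p-p'\|^2\ge{\sum}'\|d\|^2+c\Lambda^2,
\end{equation}
where $c>0$ is independent of $\varepsilon$. The sum runs over the edges of the route, omitting the first if $p$ came from a null step.

Any two edges over these legs, oriented forwards, make an angle with cosine at least $\frac13$. Consecutive edges have comparable lengths, with constants depending on $\alpha_1$. Expanding the square proves \eqref{eq:geo} when $p$ is a centre.

Otherwise $p=x'+\Delta'(u+e)$ for a centre $x'$. Let $\Lambda'$ be the length of the route from $x'$ to $p'$. Then $\|p'-x'\|\ge\Lambda'/\sqrt3$ and $\la e,p'-x'\ra\le\Lambda'/20+\Delta'/2$, where the last term allows for a final null edge. Hence
\[
\|p-p'\|\ge\max\bigl\{\Delta'/2-\Lambda'/20,\ \Lambda'/\sqrt3-\sqrt3\Delta'\bigr\}\ge c_0\Lambda
\]
with an absolute constant $c_0>0$. Each edge after the first has length at most $\sqrt3(\alpha_1\Delta'+(\alpha_2-1)\Lambda')$. So $\sum'\|d\|^2\le\sqrt3(\alpha_1+\alpha_2-1)\Lambda^2\le c_0^2\Lambda^2/2$, which proves \eqref{eq:geo}.

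For small $\varepsilon$, \eqref{eq:sum} and \eqref{eq:geo} give (C2) for both orders of the points. For (C1), let $\Sigma'$ be $\Sigma$ without the last edge. The left side of (C1) is at most $\Sigma'+O(\varepsilon)\Lambda^2$, and the right side is at least $\frac a2(\Sigma'+c\Lambda^2)$. We have $a>0.9$ always, and $a\ge2$ if $\Sigma'>0$, since the bundle then contains a dip. This proves (C1).

\paragraph{Step 5: the cluster point.}
We have constructed a run of LPBNC satisfying (a). Let $\K$ consist of the iterations that directly follow the dips at the marked midpoints. They are serious and have $a_t\ge2$. Pass to a subsequence with $x_t\to\hat x$.

For each prescribed point $p$, Step 4 and \eqref{eq:small} give $\kappa(p,x_t)\le\frac32$ for late $t\in\K$. Hence $\ell_p(\hat x)\le f(\hat x)+\frac34\varrho^2$, where $\varrho=\|p-\hat x\|$. Since $\phi=1$ near $\hat x$ and the subgradients are bounded, there is $C$ with $\la s_p,e\ra\ge\varepsilon/2-C\varrho$ for all $p$. For $\tau>0$ it follows that
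\[
\ell_p(\hat x-\tau e)-\|\hat x-\tau e-p\|^2
\le f(\hat x)-\tfrac\varepsilon2\tau+(C+2)\tau\varrho-\tfrac14\varrho^2
\le f(\hat x)-\tfrac\varepsilon2\tau+(C+2)^2\tau^2 .
\]
By \eqref{eq:f}, the same bound holds for $f(\hat x-\tau e)$ when $\tau$ is small. If $0\in\partial f(\hat x)$, convexity of $f+\|\cdot\|^2$ would give $f(\hat x-\tau e)\ge f(\hat x)-\tau^2$, a contradiction. This proves (b). \qed
\end{document}
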